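# Label Skew Freezes Activation Patterns: The Exact Test Error of FedAvg with and without Pre-Training

Claude

*Autonomous unpublished manuscript*

## Abstract

Pre-training helps federated learning much more than it helps centralized learning. The existing explanation rests on an upper bound on the test error, which cannot show that random initialization is worse. We compute the limiting test error of FedAvg for two-layer ReLU and leaky ReLU convolutional networks as an explicit function of the initialization. The formula comes from a conservation law. Under an explicit condition on the label skew and the number of local steps, no filter ever changes its activation pattern on the patches that recur across clients, however small the learning rate. Each filter then learns only the projection of the signal onto the cone in which it started.

In the standard signal–noise model with label-flip rate $p$, the test error of the ReLU network jumps when the minority-label fraction at the clients falls below $p$, given enough local steps. With label-independent clutter, the failure can be complete. Centralized training is almost perfect, while label-skewed FedAvg from the same random initialization fits the training set and stays near chance. Pre-training on a related task restores the centralized error exactly, even when the pre-trained model is itself at chance.

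## 1. Introduction

Federated Averaging (FedAvg; McMahan et al., 2017) trains a model on data that never leave the clients. When clients hold different mixtures of labels, the model often generalizes much worse than one trained on the pooled data. Many changes to the algorithm have been designed to close this gap (e.g., Karimireddy et al., 2020). Nguyen et al. (2023) and Chen et al. (2023) found that much of it disappears when unmodified FedAvg starts from a pre-trained model. Random initialization and heterogeneity are far more costly together than either is alone.

Jhunjhunwala et al. (2025) proposed an explanation for two-layer convolutional neural networks (CNNs). They call a filter *aligned* if it starts with the correct sign on the signal. They then prove an upper bound on the test error in which heterogeneity enters only through the misaligned filters.

Their result leaves open whether there is any gap to explain. Their lower bound depends on neither the heterogeneity nor the initialization. Moreover, about half of the filters are aligned at a random initialization. So the exponent in their upper bound, which is derived only up to a constant, changes by a factor of at most about four. We therefore ask:

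> *Can label skew make FedAvg fail from a random initialization, and exactly which property of a pre-trained model prevents this?*

**Our contributions.** We answer both questions for data consisting of a noise patch and finitely many recurring patches.

1. **A conservation law.** Under an explicit condition, label-skewed FedAvg preserves the activation pattern of every filter on the recurring patches (Lemmas 1 and 2). The condition does not involve the learning rate.

2. **The exact test error.** We determine the limiting filters and test error (Theorem 2). For leaky ReLU networks this covers every sufficiently small initialization, every polynomial width and arbitrarily many rounds. For ReLU networks it covers wide networks trained to any fixed loss.

3. **A sharp threshold.** For orthogonal features and enough local steps, a feature freezes if the label skew exceeds its correlation with the label. It is learned in full if the skew is smaller (Theorem 3). This covers label flips, which Jhunjhunwala et al. left for future work.

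4. **A separation.** For every nontrivial label skew and every $\epsilon>0$, there is a distribution on which, with enough local steps, the test errors are as follows (Theorem 4).

| Initialization | Centralized or IID clients | Label-skewed clients |
|---|---|---|
| Random | at most $\epsilon$ | at least $1/2-\epsilon$ |
| Pre-trained | at most $\epsilon$ | at most $\epsilon$ |

**Related Work.** The signal–noise decomposition is due to Cao et al. (2022), and Kou et al. (2023a) extended it to ReLU networks with label flips. Huang et al. (2024) and Bao et al. (2024) use such models to show benefits of collaboration and of local steps. Li et al. (2026) treat decentralized training. Their lower bound concerns weak signals and does not compare initializations. Jian and Liu (2025) show that the effect of heterogeneity vanishes with width in a kernel regime. In our regime it does not. To our knowledge, no earlier work proves the interaction shown in the table.

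Our mechanism uses the fact that the clients' losses have kinks that nearly cancel in their sum. Bolte and Pauwels (2020) study the artificial critical points that such decompositions create, and show that SGD generically avoids them. We show that local steps turn these kinks into barriers. Pérez-Corral et al. (2026) fix pre-trained activation patterns by design, whereas here FedAvg fixes them by itself.

Several tools are borrowed. The comparison of loss derivatives across samples follows Chatterji and Long (2021) and Kou et al. (2023a). The settling of leaky ReLU activations on nearly orthogonal data appears in Kou et al. (2023b). The estimate in Lemma 2 is a discrete version of a standard one for reflected paths (Tanaka, 1979). The harmonic number in Theorem 4 is familiar from isotonic regression (Soloff et al., 2019).

## 2. Problem Setup

**Data-Generation Model.** Write $\mathbb R^d=E\oplus E^\perp$ with $E=\mathbb R^q$, and $w=w^E+w^\perp$. A datapoint has a label $y\in\{\pm1\}$ and patches
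$$\mathbf x=(\mu x_1,\dots,\mu x_J,\ \xi),$$
where $\mu>0$ is an amplitude. The *recurring patches* $X=(x_1,\dots,x_J)\in E^J$ take finitely many values, and $(-X,-y)$ has the same law as $(X,y)$. The noise $\xi\sim\mathcal N(0,\sigma_p^2I_{E^\perp})$ is independent of $(X,y)$. The *signal* is
$$u=\mathbb E\Big[y\sum_l x_l\Big],$$
which we assume is nonzero. The model of Jhunjhunwala et al. is the case $J=q=1$, $x_1=ye_1$.

**Measure of Data Heterogeneity.** There are $K$ clients, with $K$ even, and each has $N=n/K$ samples. At half of the clients a fraction $h+o(1)$ of the labels is $-1$. At the other half a fraction $h+o(1)$ is $+1$. Given the labels, the inputs are drawn independently. Thus $h\in[0,1/2]$ is the heterogeneity parameter of Jhunjhunwala et al. An IID partition has $h=1/2$, and single-label clients have $h=0$.

**Two-Layer CNN.** The network has filters $w_{j,r}\in\mathbb R^d$ for $j\in\{\pm1\}$ and $r\in[m]$, and computes
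$$f(W,\mathbf x)=\frac1m\sum_{j,r}j\Big[\sum_l\sigma(\langle w_{j,r},\mu x_l\rangle)+\sigma(\langle w_{j,r},\xi\rangle)\Big].$$
Here $\sigma(z)=\max(z,\kappa z)$ with $0\le\kappa<1$. We take $\sigma'(z)=\frac{1+\kappa}2+\frac{1-\kappa}2\operatorname{sign}z$, with $\operatorname{sign}0=0$.

**Training and Test Objectives.** The loss $L_k$ of client $k$ is the average of $\log(1+e^{-yf(W,\mathbf x)})$ over its samples, and $L=K^{-1}\sum_kL_k$. The test error is $L^{0-1}(W)=\mathbb P(yf(W,\mathbf x)\le0)$ for a fresh datapoint.

**The FedAvg Algorithm.** In round $t$, every client starts from $W^{(t)}$ and takes $\tau$ gradient steps of size $\eta$ on its own loss. The average of the results is $W^{(t+1)}$. The case $\tau=1$ is centralized gradient descent.

We fix $K,\tau,h,\kappa$ and the law of $(X,y)$, and let $n\to\infty$. The other parameters may depend on $n$. Limits of random quantities are in probability. Constants $c,C$ may depend on the fixed parameters.

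## 3. Main Results

We first extend the notion of filter alignment and state the results on training loss and test error. We then explain the mechanism, locate the heterogeneity threshold, and turn to pre-training.

### 3.1 Activation Cells and Filter Alignment

Put $D=\sigma_p^2d$, and normalize the part of each filter that sees the recurring patches:
$$v_{j,r}=j\,w_{j,r}^E/\beta,\qquad \beta=(1+\kappa)n\mu/(2D).$$
Let $\mathcal V$ be the set of unit vectors along the nonzero recurring patches. The hyperplanes $\nu^\perp\subset E$, for $\nu\in\mathcal V$, are the *walls*. They cut $E$ into open convex cones, the *cells*. The cell containing $v_{j,r}$ records which recurring patches activate the filter. We write $\Pi_{\mathcal C}$ for Euclidean projection onto the closure of a cell $\mathcal C$.

**Definition 1.** Let $\mathcal C_{j,r}$ be the cell containing $v^{(0)}_{j,r}$. The *alignment* of the initialization is
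$$\rho=\frac1{2m}\sum_{j,r}\frac{\|\Pi_{\mathcal C_{j,r}}u\|^2}{\|u\|^2}\in[0,1].$$

With a single feature the cells are half-spaces, and $\rho$ is the fraction of aligned filters in the sense of Jhunjhunwala et al.

The label skew acts through
$$\chi=(1-2h)\frac{1-\kappa}{1+\kappa},\qquad g(v)=\mathbb E\sum_l\operatorname{sign}(\langle v,x_l\rangle)\,x_l .$$
For $\nu\in\mathcal V$, let $\gamma_\nu=\min\{\langle g(v),\nu\rangle:\langle v,\nu\rangle>0\}$ and $\Gamma_\nu=\max_v|\langle g(v),\nu\rangle|$. The *freezing condition* is
$$\tau\big(\chi\gamma_\nu-|\langle u,\nu\rangle|\big)>\chi\Gamma_\nu+|\langle u,\nu\rangle|\qquad\text{for all }\nu\in\mathcal V.\tag{F}$$

### 3.2 Training Loss Convergence and Exact Test Error

Define
$$S=\frac{\sqrt n\,\mu^2}{\sigma_p^2\sqrt d},\qquad \alpha=\frac{\eta\tau D}{nm},\qquad \zeta=n\sqrt{\frac{\log n}d},\qquad \|w\|_*=\frac{\|w^E\|}\beta+\sqrt{\frac Dn}\,\|w^\perp\|.$$
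The signal strength $S$ is the quantity that separates benign from harmful overfitting (Kou et al., 2023a). The number $\alpha$ is the order of the change in a training margin during one early round.

**Condition 1.**

- **(C1)** $\zeta\to0$, $S=O(1)$ and $m\le n^{O(1)}$.
- **(C2)** $\alpha\to0$, at any rate.
- **(C3)** The initialization is independent of the data, no $v^{(0)}_{j,r}$ lies on a wall, and one of the following holds.
  - **(a) Leaky ReLU.** $\kappa>0$, and $R=\max_{j,r}\|w^{(0)}_{j,r}\|_*$ satisfies $R\sqrt{n\log n/d}\to0$. Every round is called *admissible*.
  - **(b) ReLU.** $\kappa=0$, and $w^{(0)}_{j,r}=\sigma_0G_{j,r}+\tilde w_{j,r}$, where the $G_{j,r}$ are independent standard Gaussians in $E^\perp$. The $\tilde w_{j,r}$ may depend on $G$, and $R=\max_{j,r}\|\tilde w_{j,r}\|_*\to0$. The scale $\iota=\sigma_0\sigma_p\sqrt d$ satisfies $\zeta\ll\iota\ll(\log n)^{-1/2}$, and $m\gg\iota^2d/n$. The rounds $t\le T/\alpha$ are called *admissible*, where $T$ is an arbitrary constant.

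When $S\asymp1$, case (a) includes Gaussian initialization with any standard deviation $\sigma_0=o(1/(\sigma_p\sqrt{d\log n}))$. Case (b) includes Gaussian initialization with, for example, $d=n^3$, $m=n^2$ and $\sigma_0=n\log n/(\sigma_pd)$.

**Theorem 1 (Training Loss Convergence).** Under Condition 1, with probability tending to one, $L(W^{(t)})\le C/(1+\alpha t)$ for all admissible $t$. The constant does not depend on $T$.

Call admissible rounds $t=t_n$, possibly data dependent, *trained* if $L(W^{(t)})\le1/2$ and $R=o(\log(1/L(W^{(t)})))$. The second requirement is automatic when $R\to0$.

The effect of test noise is described by $\Psi(x)=\mathbb P(Y>x)$. In case (b), $Y\sim\mathcal N(0,1/4)$, so $\Psi(x)=\Phi(-2x)$ with $\Phi$ the standard normal distribution function. In case (a),
$$Y=\frac{\sqrt2}{(1+\kappa)^2}\big[\sigma(Z_1-\kappa Z_2)-\sigma(Z_2-\kappa Z_1)\big]$$
for independent standard Gaussians $Z_1,Z_2$. In both cases $\Psi$ is Lipschitz, $\Psi(x)+\Psi(-x)=1$, and $\Psi(x)\le e^{-x^2/8}$ for $x\ge0$.

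**Theorem 2 (Exact Test Error).** Assume Condition 1 and one of the following.

1. $\tau=1$ or $h=1/2$. In this case set $u^*_{j,r}=u$.
2. Condition (F) holds. In this case set $u^*_{j,r}=\Pi_{\mathcal C_{j,r}}u$.

At trained rounds there is a scalar $\Lambda_t\ge c$ such that $\max_{j,r}\|v^{(t)}_{j,r}/\Lambda_t-u^*_{j,r}\|\to0$, and
$$L^{0-1}(W^{(t)})=\mathbb E_{X,y}\,\Psi\big(S\,yF(X)\big)+o(1),\qquad F(X)=\frac1{(1+\kappa)m}\sum_{j,r,l}j\,\sigma\big(j\langle u^*_{j,r},x_l\rangle\big).\tag{1}$$
In the second case, with probability tending to one, $v^{(t)}_{j,r}\in\mathcal C_{j,r}$ for every filter and every admissible round.

**Dependence on the initialization.** Centralized training forgets its initialization. Under (F), FedAvg remembers the initial cells and, to leading order, nothing else. Neither a smaller learning rate nor a larger width removes this dependence. For leaky ReLU networks, no amount of further training removes it.

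### 3.3 Impact of Data Heterogeneity on Signal Learning

Let $\lambda_t$ be the average magnitude of the loss derivative over the training samples at $W^{(t)}$. Put $\Delta_t=\alpha\lambda_t$ and $\Lambda_t=\sum_{t'<t}\Delta_{t'}$. Noise memorization keeps the loss derivatives of all samples nearly equal, which decouples the filters.

**Proposition 1.** Under Condition 1 there is $\delta=o(1)$ such that, with probability tending to one, every local step of client $k$ in an admissible round $t$ acts on $v=v_{j,r}$ by
$$v\leftarrow v+\frac{\Delta_t}\tau\big(u+b_k\chi\,g(v)+\mathrm{err}\big),\qquad\|\mathrm{err}\|\le\delta.\tag{2}$$
Here $b_k=1$ for the half of the clients whose majority label is $j$, and $b_k=-1$ for the others.

Away from the walls, the terms $b_k\chi g(v)$ cancel on averaging. Near a wall they do not. Under (F), the clients with $b_k=1$ move away from the wall for all $\tau$ steps. The others move towards it, but $g$ reverses across the wall, so they overshoot by at most one step. The average therefore stays on the original side. The next lemma is deterministic, and allows varying step sizes and unequal numbers of clients of the two kinds.

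**Lemma 1 (Conservation Law).** Let $g$ be odd. Suppose that $|\langle g(v),\nu\rangle|\le\Gamma$ for all $v$, and that $\langle g(v),\nu\rangle\ge\gamma$ whenever $\langle v,\nu\rangle>0$. Let the clients start from a common $v$ with $\langle v,\nu\rangle>0$, and take $\tau$ steps
$$v\leftarrow v+c\,g(v)+\varphi,\qquad 0<c_0\le|c|\le c_1,\qquad|\langle\varphi,\nu\rangle|\le\varphi_0<c_0\gamma .$$
Here $c$ and $\varphi$ may vary, but $c$ keeps its sign at each client and is positive at a fraction $\pi>0$ of the clients. If
$$\pi\tau(c_0\gamma-\varphi_0)\ge(1-\pi)(c_1\Gamma+\varphi_0),$$
then the average $\bar v$ of the final iterates satisfies $\langle\bar v,\nu\rangle>0$. So does every iterate of a client with $c>0$.

A filter confined to its cell slides along the walls and follows the projected signal.

**Lemma 2 (Projected Signal Learning).** Suppose (2) and (F) hold, $\delta$ is sufficiently small, and $v^{(0)}$ lies in a cell $\mathcal C$. Then $v^{(t)}\in\mathcal C$ and
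$$\|v^{(t)}-\Lambda_t\Pi_{\mathcal C}u\|\le\|v^{(0)}\|+2\delta\Lambda_t+C\sqrt{\alpha\Lambda_t}.$$

### 3.4 A Sharp Heterogeneity Threshold

Suppose every recurring patch is a multiple of one of the basis vectors $e_1,\dots,e_q$. Let $\omega_a=\mathbb E\sum_l|\langle x_l,e_a\rangle|$. When $\omega_a>0$, call $\theta_a=|u_a|/\omega_a\in[0,1]$ the *reliability* of feature $a$. It is the amplitude-weighted correlation between the sign of the feature and the label.

**Theorem 3 (Threshold for Orthogonal Features).** Assume Condition 1. Suppose each feature satisfies either $\theta_a>\chi$, or $\theta_a<\chi$ and $\tau>(\chi+\theta_a)/(\chi-\theta_a)$. Then the filter limit of Theorem 2 and formula (1) hold with
$$(u^*_{j,r})_a=\begin{cases}0&\text{if }\theta_a<\chi\text{ and }u_a\,(v^{(0)}_{j,r})_a<0,\\ u_a&\text{otherwise.}\end{cases}$$

**Label flips.** Take the ReLU network and the model of Jhunjhunwala et al., and flip each label with probability $p<1/2$ as in Kou et al. (2023a). Then $\theta_1=1-2p$ and $\chi=1-2h$, so the threshold is $h=p$. Let $A_j$ be the set of initially aligned filters of class $j$. Formula (1) becomes
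$$L^{0-1}=p+\frac{1-2p}2\sum_{j=\pm1}\Phi\big(-2(1-2p)\rho_jS\big)+o(1),$$
where
$$\rho_j=\begin{cases}1&\text{if }h>p,\\ |A_j|/m&\text{if }h<p\text{ and }\tau>\frac{1-p-h}{p-h}.\end{cases}$$
So the alignment count of Jhunjhunwala et al. determines the limiting error when $h<p$, and has no effect on it when $h>p$. Their noiseless model meets the threshold only at $h=0$. Since $S\propto\sqrt n$, a random initialization with $h<p$ is equivalent to discarding three quarters of the data.

**Two local steps can suffice for failure.** Let $X=(yz_1e_1,yz_2e_2)$, with $(z_1,z_2)$ uniform on $\{(10,-1),(-9,8)\}$ and independent of $y$. Then $u=(1/2,7/2)$, $\theta_1=1/19$ and $\theta_2=7/9$. Take ReLU, $h=1/4$ and $\tau=2$, so that only the first feature freezes.

Centralized training gives $yF\in\{1.5,\,23.5\}$, and its limiting error is at most $\Phi(-3S)$. FedAvg from a Gaussian initialization learns the average direction $(1/4,7/2)$, so in the limit $yF\in\{-1,\,25.75\}$. Its limiting error is at least $\Phi(2S)/2$, which tends to $1/2$ as $S$ grows.

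### 3.5 Impact of Pre-Training on Federated Learning

We pre-train by centralized gradient descent on $n'=o(n)$ independent samples from a source task. The source task is any instance of Section 2 with the same $E,d,\mu,\sigma_p$, whose signal $u'$ lies on no downstream wall. The pre-training run satisfies Condition 1 with $R\to0$, and stops when its loss first falls to $1/2$ or below. In case (b), we require the conditions on $\iota$ and $m$ for both $n$ and $n'$. The example after Condition 1 allows $n'\asymp n/\log n$.

**Lemma 3 (Pre-Training Selects a Cell).** With probability tending to one, every $v_{j,r}$ of the pre-trained model lies in the cell of $u'$. The model satisfies (C3) for the downstream run with $R\to0$. Its test error on the source task is $1/2+o(1)$.

Now consider a perfectly reliable signal accompanied by label-independent clutter:
$$u=\frac{e_1-e_2}{\sqrt2},\qquad X=(yu,\ z,\ -z),\qquad z=A(e_a-e_{a'}).\tag{3}$$
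Here $(a,a')$ is a uniformly random ordered pair of distinct indices in $[q]$, independent of $y$. Each recurring patch is a contrast between two pixels, and the clutter is one such contrast with its reversal. The cells are the $q!$ orderings of the weights of a filter. Let
$$\rho_q=\frac{H_q-1}{q-1}\sim\frac{\log q}q,\qquad H_q=\sum_{a=1}^q\frac1a .$$

**Theorem 4 (Separation).** Assume Condition 1 and model (3). At trained rounds the following hold.

1. For centralized training or IID clients, $L^{0-1}=\Psi(S)+o(1)$ for every initialization allowed by (C3).

For the next two parts, let $h<1/2$, $A\ge q^2/\chi$ and $\tau\ge2q$.

2. From a Gaussian initialization, $\mathbb E L^{0-1}\ge\frac12-C_\kappa S\rho_q-o(1)$, where $C_\kappa$ depends only on $\kappa$. If $m\to\infty$, then $L^{0-1}=\Psi(\rho_qS)+o(1)$.
3. From the pre-trained initialization, $L^{0-1}=\Psi(\rho'S)+o(1)$, where $\rho'=\|\Pi_{\mathcal C}u\|^2$ and $\mathcal C$ is the cell of $u'$. Let $\phi$ be the angle between $u$ and $u'$. Then $\rho'=1$ if $\phi<30^\circ$, $\rho'\ge\cos^2\phi$ if $\phi<90^\circ$, and $\rho'=0$ if $\phi>90^\circ$.

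To obtain the table in Section 1, take $m\to\infty$, choose $S$ with $\Psi(S)<\epsilon$, and then choose $q$ with $C_\kappa S\rho_q<\epsilon$.

From a random initialization, FedAvg needs $\rho_q^{-2}\sim q^2/\log^2q$ times as many samples as centralized training to reach the same error. The alignment $\rho_q$ is within a logarithmic factor of the smallest possible. Indeed, every cell contains the ray through its initial filter, so a Gaussian initialization always has $\mathbb E\rho\ge1/(2q)$.

The pre-trained model in part 3 predicts at chance on its own task, and its downstream training loss is $\log2+o(1)$. Its entire benefit lies in the ordering of its weights. This is consistent with the finding of Nguyen et al. (2023) that pre-training can help without lowering the initial loss.

## 4. Conclusion and Future Work

Label skew can prevent FedAvg from changing activation patterns. When it does, the initial patterns determine the test error, and pre-training helps by supplying patterns compatible with the signal. The resulting gap can range from chance to almost perfect accuracy.

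The results have three main limitations. They are asymptotic and assume that patches recur exactly across clients. The unbounded gap in Theorem 4 uses a constructed clutter distribution. For ReLU networks we need polynomial width, a specific range of initialization scales and a fixed target loss. We report no experiments, and how much of the gap on natural images is due to freezing remains open. Approximately recurring patches and deeper networks are the natural next cases.

## References

Bao, Y., Crawshaw, M., and Liu, M. Provable benefits of local steps in heterogeneous federated learning for neural networks: A feature learning perspective. *ICML*, 2024.

Bolte, J. and Pauwels, E. A mathematical model for automatic differentiation in machine learning. *NeurIPS*, 2020.

Cao, Y., Chen, Z., Belkin, M., and Gu, Q. Benign overfitting in two-layer convolutional neural networks. *NeurIPS*, 2022.

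Chatterji, N. and Long, P. Finite-sample analysis of interpolating linear classifiers in the overparameterized regime. *JMLR*, 2021.

Chen, H.-Y., Tu, C.-H., Li, Z., Shen, H.-W., and Chao, W.-L. On the importance and applicability of pre-training for federated learning. *ICLR*, 2023.

Huang, W., Shi, Y., Cai, Z., and Suzuki, T. Understanding convergence and generalization in federated learning through feature learning theory. *ICLR*, 2024.

Jhunjhunwala, D., Sharma, P., Xu, Z., and Joshi, G. Initialization matters: Unraveling the impact of pre-training on federated learning. arXiv:2502.08024, 2025.

Jian, L. and Liu, D. Widening the network mitigates the impact of data heterogeneity on FedAvg. *ICML*, 2025.

Karimireddy, S. P., Kale, S., Mohri, M., Reddi, S., Stich, S., and Suresh, A. T. SCAFFOLD: Stochastic controlled averaging for federated learning. *ICML*, 2020.

Kou, Y., Chen, Z., Chen, Y., and Gu, Q. Benign overfitting in two-layer ReLU convolutional neural networks. *ICML*, 2023a.

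Kou, Y., Chen, Z., and Gu, Q. Implicit bias of gradient descent for two-layer ReLU and leaky ReLU networks on nearly-orthogonal data. *NeurIPS*, 2023b.

Li, G., Ding, M., Tao, Y., Fu, S., Chen, Y., and Wang, D. How communication shapes convergence and generalization in decentralized training: A feature learning perspective. arXiv:2612.37375, 2026.

McMahan, B., Moore, E., Ramage, D., Hampson, S., and Agüera y Arcas, B. Communication-efficient learning of deep networks from decentralized data. *AISTATS*, 2017.

Nguyen, J., Wang, J., Malik, K., Sanjabi, M., and Rabbat, M. Where to begin? On the impact of pre-training and initialization in federated learning. *ICLR*, 2023.

Pérez-Corral, C., Mestre, J. I., Fernández-Hernández, A., Dolz, M. F., Duato, J., and Quintana-Ortí, E. S. FedSQ: Optimized weight averaging via fixed gating. arXiv:2604.02990, 2026.

Soloff, J., Guntuboyina, A., and Pitman, J. Distribution-free properties of isotonic regression. *Electronic Journal of Statistics*, 2019.

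Tanaka, H. Stochastic differential equations with reflecting boundary condition in convex regions. *Hiroshima Mathematical Journal*, 1979.

## Appendix A. Notation and Preliminaries

Index the samples by $i\in[n]$. Let $M_i^{(t,s)}$ be the margin $y_if(\cdot,\mathbf x_i)$ after $s$ local steps of round $t$, at the client holding sample $i$. Let $\lambda_i^{(t,s)}=1/(1+\exp M_i^{(t,s)})$. We omit $s$ when it is zero. Thus $\lambda_t=n^{-1}\sum_i\lambda_i^{(t)}$ and $\Delta_t\le\alpha$.

Gaussian concentration, a union bound and the law of large numbers give the following with probability tending to one. We work on this event.

- **(E1)** For every $i$, $\ \big|\|\xi_i\|^2-D\big|+\sum_{i'\ne i}|\langle\xi_i,\xi_{i'}\rangle|\le C\zeta D$. In particular, the Gram matrix of the $\xi_i$ is $D(I+o(1))$ in operator norm.
- **(E2)** At each client, the empirical law of $(X,y)$ is within $o(1)$ of the mixture of the two class-conditional laws with weights $h$ and $1-h$.
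- **(E3)** For all $j,r,i$, $\ |\langle\tilde w_{j,r},\xi_i\rangle|\le CR\sqrt{n\log n/d}$. In case (a), $\tilde w_{j,r}$ means $w^{(0)}_{j,r}$.

**Update equations.** Every local or global iterate has the form
$$w^\perp_{j,r}=(w^{(0)}_{j,r})^\perp+\frac1D\sum_i jy_iP_{j,r,i}\,\xi_i,\qquad P_{j,r,i}\ge0.\tag{4}$$
A local step adds $(K\alpha/\tau)\lambda_i^{(t,s)}\sigma'(\langle w_{j,r},\xi_i\rangle)$ to $P_{j,r,i}$ for each sample $i$ at that client. Averaging divides these increments by $K$, so
$$P^{(t+1)}_{j,r,i}-P^{(t)}_{j,r,i}=\frac\alpha\tau\sum_{s<\tau}\lambda_i^{(t,s)}\sigma'\big(\langle w^{(t,s)}_{j,r},\xi_i\rangle\big),\tag{5}$$
where $w^{(t,s)}_{j,r}$ is the iterate of the client holding $i$. In $E$, a local step of client $k$ acts on $v=v_{j,r}$ by
$$v\leftarrow v+\frac{\alpha}{\tau N}\sum_{i\text{ at }k}\lambda_i^{(t,s)}y_i\sum_l\Big(1+j\frac{1-\kappa}{1+\kappa}\operatorname{sign}\langle v,x_{i,l}\rangle\Big)x_{i,l}.\tag{6}$$

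**Two elementary bounds.** We have $\beta\mu=\frac{1+\kappa}2S\sqrt{n/d}$. Hence moving every $v_{j,r}$ by at most $x$ changes any output by
$$O\big(x\sqrt{n/d}\big).\tag{7}$$
By (E1), (4), (6) and (7), a local step changes the margins at its client by $O(\alpha/\tau)$. The function $M\mapsto\log(1+e^M)$ is $1$-Lipschitz, so
$$\lambda_i^{(t,s)}=(1+O(\alpha))\lambda_i^{(t)}.\tag{8}$$

## Appendix B. Training Error Convergence

Set $c_*=1+\kappa^2$ in case (a) and $c_*=1/2$ in case (b). Define
$$P^*_{j,r,i}=\begin{cases}\mathbf 1\{y_i=j\}+\kappa\mathbf 1\{y_i=-j\}&\text{in case (a)},\\ \mathbf 1\{y_i=j,\ \langle G_{j,r},\xi_i\rangle>0\}&\text{in case (b)}.\end{cases}$$
The next lemma contains Theorem 1.

**Lemma 4 (Noise Memorization).** With probability tending to one, uniformly over samples, local steps and admissible rounds,
$$\lambda_i^{(t,s)}=(1+o(1))\lambda_t,\qquad M_i^{(t)}=(c_*+o(1))\Lambda_t+o(1),\qquad L(W^{(t)})\le\frac C{1+\alpha t}.$$
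At trained rounds, $\Lambda_t\ge c$, $R=o(\Lambda_t)$, and
$$\frac1{mn}\sum_{j,r,i}\big(P^{(t)}_{j,r,i}/\Lambda_t-P^*_{j,r,i}\big)^2\to0.\tag{9}$$

The claims $\Lambda_t\ge c$ and $R=o(\Lambda_t)$ follow from the formula for the margins and the definition of a trained round. We prove the remaining claims in each case.

### B.1 Leaky ReLU

Put $\psi_{j,r,i}=jy_i\langle w_{j,r},\xi_i\rangle$. By (C3), (E3) and (7), the initial margins are $o(1)$, and so is $\psi_0=\max|\psi^{(0)}_{j,r,i}|$. Let $t_*\le\infty$ be the first round at which two margins differ by more than $1$, or some margin is below $-1$.

*Step 1: the noise activations settle.* For $t<t_*$ we have $e^{-1}\le\lambda_i^{(t)}/\lambda_t\le e$. Recall that $\sigma'\ge\kappa$. By (E1) and (8), each local step at the client holding $i$ increases $\psi_{j,r,i}$, and
$$\psi^{(t+1)}_{j,r,i}-\psi^{(t)}_{j,r,i}=P^{(t+1)}_{j,r,i}-P^{(t)}_{j,r,i}+O(\zeta\Delta_t)\ge\kappa\Delta_t/3.\tag{10}$$
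Each margin changes by $O(\Delta_t)$ in such a round.

Let $t_1$ be the first round with $\Lambda_t>3\psi_0/\kappa$. Up to round $\min(t_1,t_*)$ we have $\Lambda_t\le3\psi_0/\kappa+\alpha=o(1)$. So all margins are $o(1)$ and $\lambda_t=1/2+o(1)$ in these rounds. It follows that $t_1<t_*$ and $\alpha t_1=o(1)$. By (10), all $\psi_{j,r,i}$ are positive for $t_1\le t\le t_*$. They also stay positive during the intervening local steps at the client holding $i$.

*Step 2: the margins stay together.* Let $t_1\le t<t_*$. The derivatives $\sigma'$ in (5) now equal $P^*_{j,r,i}$. The noise part of $M_i$ equals $m^{-1}\sum_r(\psi_{y_i,r,i}+\kappa\psi_{-y_i,r,i})$. By (5)–(8) and (10),
$$M_i^{(t+1)}-M_i^{(t)}=(1+\kappa^2)\alpha\lambda_i^{(t)}+O(\delta_1\Delta_t),\qquad\delta_1=\alpha+\zeta.\tag{11}$$
In particular, the margins increase.

Fix two samples and let $x=M_i^{(t)}-M_{i'}^{(t)}$. The function $\lambda(M)=1/(1+e^M)$ has derivative $-\lambda(1-\lambda)$, and all margins are at least $-1$. Hence $\lambda^{(t)}_{i'}-\lambda^{(t)}_i\ge cx\lambda_t$ if $x\ge0$. By (11), there is a constant $C_1$ such that the difference does not increase when $x\ge C_1\delta_1$. Otherwise its next value is at most $C_1\delta_1+C\alpha$.

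So all differences of margins remain $o(1)$ up to and including round $t_*$. This forces $t_*=\infty$. With (8), it gives $\lambda_i^{(t,s)}=(1+o(1))\lambda_t$ for all $t$.

*Step 3: conclusion.* Summing (11) gives the formula for the margins. Summing (5) gives $P^{(t)}_{j,r,i}=(P^*_{j,r,i}+o(1))\Lambda_t+o(1)$, which implies (9). Finally, let $M_{\min}$ be the smallest margin. After round $t_1$, (11) shows that it increases by at least $c\alpha e^{-M_{\min}}$ per round. So $e^{M_{\min}}$ increases by at least $c\alpha$ per round, and $L\le e^{-M_{\min}}\le C/(1+\alpha t)$. ∎

### B.2 ReLU

In admissible rounds, all local and global coefficients in (4) are at most $T+K\alpha$. By (E1) and (E3), there is a constant $C_0=C_0(T)$ such that every iterate satisfies
$$\big|\langle w_{j,r},\xi_i\rangle-\sigma_0\langle G_{j,r},\xi_i\rangle-jy_iP_{j,r,i}\big|\le C_0\zeta.\tag{12}$$

Given the data, the variables $\sigma_0\langle G_{j,r},\xi_i\rangle$ are independent across filters. They are centered Gaussians with standard deviation $(1+o(1))\iota\gg\zeta$. Also $m\gg n\log n$. By Gaussian tails and Hoeffding's inequality, two statements hold with probability tending to one:

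- All these variables are $O(\iota\sqrt{\log n})=o(1)$.
- For every $i$ and $j$, a fraction $1/2+o(1)$ of them exceeds $C_0\zeta$, and a fraction $1/2+o(1)$ is below $-C_0\zeta$.

Let $Q_i^{(t)}=(\alpha/\tau)\sum_{t'<t}\sum_s\lambda_i^{(t',s)}\le T$. First consider a filter with $j=y_i$. If $\sigma_0\langle G_{j,r},\xi_i\rangle>C_0\zeta$, then by (12) the filter is always active on $\xi_i$, and $P^{(t)}_{j,r,i}=Q_i^{(t)}$. If $\sigma_0\langle G_{j,r},\xi_i\rangle<-C_0\zeta$, then by induction it is never active, and $P^{(t)}_{j,r,i}=0$. The remaining filters of this class form a fraction $o(1)$ and have bounded coefficients.

Next let $j=-y_i$. By (12), the pre-activation is at most $o(1)$, and the coefficient can grow only while it is $o(1)$. A local step adds at most $K\alpha/\tau$, so the coefficient remains $o(1)$.

Together with (7), these facts give $M_i^{(t)}=Q_i^{(t)}/2+o(1)$. By (8),
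$$Q_i^{(t+1)}=Q_i^{(t)}+\alpha\Big[\big(1+e^{Q_i^{(t)}/2}\big)^{-1}+o(1)\Big].$$
Let $Q$ solve $Q'=(1+e^{Q/2})^{-1}$ with $Q(0)=0$. The discrete Grönwall inequality gives $Q_i^{(t)}=Q(\alpha t)+o(1)$, uniformly in $i$ and in $t\le T/\alpha$. Hence the loss derivatives agree up to a factor $1+o(1)$, and $\Lambda_t=Q(\alpha t)+o(1)$. The formula for the margins and (9) follow.

Finally, $x=Q(x)+2(e^{Q(x)/2}-1)\le4(e^{Q(x)/2}-1)$. Therefore $L(W^{(t)})\le4/(4+\alpha t)+o(1)$, which is at most $5/(1+\alpha t)$ for large $n$. ∎

### B.3 Proof of Proposition 1

By the symmetry of $(X,y)$, for either value of $y$ we have
$$\mathbb E\Big[y\sum_lx_l\ \Big|\ y\Big]=u,\qquad \mathbb E\Big[\sum_l\operatorname{sign}(\langle v,x_l\rangle)x_l\ \Big|\ y\Big]=g(v).$$
The mean of $jy_i$ at client $k$ is $b_k(1-2h)+o(1)$. Substituting (E2) and $\lambda_i^{(t,s)}=(1+o(1))\lambda_t$ into (6) gives (2). The summands in (6) are bounded independently of $v$, so the error is uniform in $v$. ∎

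## Appendix C. Proof of Theorem 2

### C.1 Proof of Lemma 1

Let $x>0$ be the initial value of $\langle v,\nu\rangle$. At a client with $c>0$, by induction every step increases $\langle v,\nu\rangle$ by at least $c_0\gamma-\varphi_0$.

Consider a client with $c<0$. If $\langle v,\nu\rangle<0$, then $\langle g(v),\nu\rangle\le-\gamma$ because $g$ is odd, so the next step increases $\langle v,\nu\rangle$. If $\langle v,\nu\rangle\ge0$, the next step decreases it by at most $c_1\Gamma+\varphi_0$. Hence it never falls below $-(c_1\Gamma+\varphi_0)$. Averaging over the clients,
$$\langle\bar v,\nu\rangle\ge\pi x+\pi\tau(c_0\gamma-\varphi_0)-(1-\pi)(c_1\Gamma+\varphi_0)\ge\pi x>0.\qquad∎$$

### C.2 Proof of Lemma 2

The set $\mathcal V$ is symmetric. Apply Lemma 1 to each $\nu\in\mathcal V$ that is positive on $\mathcal C$, with
$$\pi=\tfrac12,\qquad c_0=c_1=\chi\Delta_t/\tau,\qquad\varphi_0=(|\langle u,\nu\rangle|+\delta)\Delta_t/\tau .$$
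The inequalities in (F) are strict, so the hypotheses hold for small $\delta$. By induction, $v^{(t)}\in\mathcal C$ for all $t$, and the local iterates of clients with $b_k=1$ also lie in $\mathcal C$.

Let $v_k^{(t,s)}$ denote the local iterates. Since $g$ is constant on $\mathcal C$, averaging (2) gives
$$v^{(t+1)}-v^{(t)}=\Delta_t(u+N_t+\mathrm{err}),\qquad N_t=\frac\chi{K\tau}\sum_{k:\,b_k=-1}\ \sum_{s<\tau}\big(g(v^{(t)})-g(v_k^{(t,s)})\big).$$
Orient each nonzero patch $x$ so that it is positive on $\mathcal C$. Its contribution to $g(v^{(t)})-g(v')$ is a nonnegative multiple of $(1-\operatorname{sign}\langle v',x\rangle)x$. For a local iterate $v'$ we have $\|v'-v^{(t)}\|\le C\Delta_t$, so this contribution vanishes unless $\langle v^{(t)},x\rangle\le C\Delta_t$. Writing $u^*=\Pi_{\mathcal C}u$, we obtain
$$\|N_t\|\le C,\qquad\langle N_t,u^*\rangle\ge0,\qquad\langle N_t,v^{(t)}\rangle\le C\Delta_t .$$

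Projection onto a closed convex cone satisfies $\langle u-u^*,u^*\rangle=0$, and $\langle u-u^*,v\rangle\le0$ for every $v$ in the cone. Let $d_t=v^{(t)}-\Lambda_tu^*$. Then
$$d_{t+1}-d_t=\Delta_t(u-u^*+N_t+\mathrm{err}),\qquad\langle d_t,u-u^*\rangle\le0,\qquad\langle d_t,N_t\rangle\le C\Delta_t .$$
Consequently,
$$\|d_{t+1}\|^2\le\|d_t\|^2+2\delta\Delta_t\|d_t\|+C\Delta_t^2 .$$
Sum over rounds and use $\Delta_t\le\alpha$. The number $x=\max_{t'\le t}\|d_{t'}\|$ then satisfies $x^2\le\|v^{(0)}\|^2+2\delta\Lambda_tx+C\alpha\Lambda_t$, which gives the claim. ∎

### C.3 From Filters to Test Error

**Lemma 5.** Assume Condition 1. Suppose that at trained rounds $\max_{j,r}\|v^{(t)}_{j,r}/\Lambda_t-u^*_{j,r}\|\to0$ for some bounded vectors $u^*_{j,r}$. Then (1) holds.

*Proof.* Write $\Lambda=\Lambda_t$. By homogeneity of $\sigma$, the recurring patches of a test point contribute
$$\frac{(1+\kappa)^2}2\,\Lambda\sqrt{n/d}\,\big(SF(X)+o(1)\big)$$
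to the output. We show that, given the training run, the law of the noise contribution divided by $\frac{(1+\kappa)^2}2\Lambda\sqrt{n/d}$ converges to that of $Y$. This gives (1), because the noise is independent of $(X,y)$, and $Y$ is symmetric with a continuous distribution function.

By (4), (9), (E1) and $R=o(\Lambda)$,
$$w_{j,r}^\perp=\sigma_0G_{j,r}+\frac\Lambda D\sum_ijy_iP^*_{j,r,i}\xi_i+\mathrm{rem}_{j,r},$$
where the first term is absent in case (a). The average norm of the remainders is $o(\Lambda\sqrt{n/D})$. Since $\sigma$ is $1$-Lipschitz and the test noise $\xi$ is independent of the run, the remainders change the output by $o_P(\Lambda\sqrt{n/d})$. We discard them.

*Case (a).* Put $\Xi_j=\sum_{i:y_i=j}\xi_i$. Every filter of class $j$ now has noise part $(\Lambda/D)(\Xi_j-\kappa\Xi_{-j})$. By (E1), the pair $\langle\Xi_{\pm1},\xi\rangle/D$ is Gaussian with covariance $\frac n{2d}(I+o(1))$. The noise contribution divided by $\Lambda\sqrt{n/d}$ therefore converges in law to $[\sigma(Z_1-\kappa Z_2)-\sigma(Z_2-\kappa Z_1)]/\sqrt2$, as required.

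*Case (b).* The pre-activation of filter $(j,r)$ is $U+\Lambda V$, where
$$U=\sigma_0\langle G_{j,r},\xi\rangle,\qquad V=\frac1D\sum_{i:y_i=j}\mathbf 1\{\langle G_{j,r},\xi_i\rangle>0\}\langle\xi_i,\xi\rangle .$$
Given the run, $U$ and $V$ are Gaussian, with standard deviations $(1+o(1))\iota$ and $O(\sqrt{n/d})=o(\iota)$ respectively. Since $\Lambda\le T$,
$$\big|\sigma(U+\Lambda V)-\sigma(U)-\Lambda\mathbf 1\{U>0\}V\big|\le T|V|\,\mathbf 1\{|U|\le T|V|\}.$$
By Cauchy–Schwarz, the right side has expectation $o(\sqrt{n/d})$.

Now condition only on the training data and $\xi$. The pairs $(U,V)$ are then independent across filters. The terms $\sigma(U)$ have the same mean in both classes, so they contribute $O_P(\iota/\sqrt m)=o_P(\sqrt{n/d})$ to the output. The average of $\mathbf 1\{U>0\}V$ over $r$ differs from its conditional mean by $O_P(\sqrt{n/(dm)})$.

Two standard Gaussians with correlation $x$ are both positive with probability $1/4+O(|x|)$. Hence that conditional mean is
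$$\frac1{4D}\sum_{i:y_i=j}\langle\xi_i,\xi\rangle+O_P\Big(\sum_i\frac{\langle\xi_i,\xi\rangle^2}{D^2}\Big),$$
and the last term is $O_P(n/d)$. The noise contribution is therefore
$$\frac\Lambda{4D}\Big\langle\sum_iy_i\xi_i,\ \xi\Big\rangle+o_P\big(\sqrt{n/d}\big).$$
Given the run, the main term is Gaussian with standard deviation $(1+o(1))\frac\Lambda4\sqrt{n/d}$, as required.

*Properties of $\Psi$.* These are immediate in case (b). In case (a), exchanging $Z_1$ and $Z_2$ shows that $Y$ is symmetric. As a function of $(Z_1,Z_2)$, it increases along the direction $(1,-1)$ at a rate bounded below by a positive constant depending on $\kappa$. So it has a bounded density. It is also $2$-Lipschitz, so Gaussian concentration gives $\Psi(x)\le e^{-x^2/8}$. ∎

### C.4 Completing the Proof

If $h=1/2$, then $\chi=0$. If $\tau=1$, the terms $b_k\chi g(v)$ in (2) cancel exactly on averaging. In either case $\|v^{(t)}_{j,r}-\Lambda_tu\|\le R+\delta\Lambda_t$. Under (F), Lemma 2 gives conservation of the cells and the corresponding bound with $\Pi_{\mathcal C_{j,r}}u$ in place of $u$.

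At trained rounds, $\Lambda_t\ge c$ and $R=o(\Lambda_t)$ by Lemma 4. Both bounds are therefore $o(\Lambda_t)$, and Lemma 5 applies. ∎

## Appendix D. Remaining Proofs

We use the identity $j\sigma(jz)=\frac{1+\kappa}2z+j\frac{1-\kappa}2|z|$. It gives
$$F(X)=\Big\langle\frac1{2m}\sum_{j,r}u^*_{j,r},\ \sum_lx_l\Big\rangle+B(X),\qquad B(X)=\frac{1-\kappa}{2m(1+\kappa)}\sum_{j,r,l}j\,|\langle u^*_{j,r},x_l\rangle|.\tag{13}$$
If all $u^*_{j,r}$ are equal, then $B=0$. If they are independent and identically distributed and $m\to\infty$, then $B\to0$.

### D.1 Proof of Theorem 3

Here $g(v)_a=\omega_a\operatorname{sign}v_a$, so each coordinate of (2) is a one-dimensional recursion of the same form. If $\omega_a=0$, then $u_a=0$ and $|v_a^{(t)}|\le R+\delta\Lambda_t$.

Suppose $\theta_a<\chi$. The assumption on $\tau$ is exactly (F) for this coordinate, with $\gamma=\Gamma=\omega_a$. Lemma 2 applies to the half-line containing $v_a^{(0)}$. The projection of $u_a$ onto this half-line is $0$ if $u_av_a^{(0)}<0$, and is $u_a$ otherwise.

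Suppose $\theta_a>\chi$, and without loss of generality $u_a>0$. Every local step increases $v_a$ by at least $(u_a-\chi\omega_a-\delta)\Delta_t/\tau\ge c\Delta_t/\tau$. Once $\Lambda_t>R/c$, all later local and global iterates have $v_a>0$, and the terms $b_k\chi g(v)_a$ cancel on averaging. Hence $|v_a^{(t)}-\Lambda_tu_a|\le C(R+\alpha)+\delta\Lambda_t$.

In every case the error is $o(\Lambda_t)$ at trained rounds, and Lemma 5 completes the proof. ∎

### D.2 Proof of Lemma 3

Apply Lemma 4 and part 1 of Theorem 2 to the pre-training run. At the stopping time $\Lambda_t=\Theta(1)$, and every normalized filter divided by $\Lambda_t$ converges to $u'$. The cell of $u'$ is an open cone, so it contains all of them.

The pre-trained filters satisfy $\|w^E_{j,r}\|=O(\beta n'/n)$. The coefficients in (4) are $O(1)$, so pre-training moves $w^\perp_{j,r}$ by $O(\sqrt{n'/D})$. In the downstream normalization this gives $R=O(\sqrt{n'/n})\to0$.

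Finally, the source task has signal strength $S\sqrt{n'/n}\to0$. By (1), the test error on that task tends to $\Psi(0)=1/2$. ∎

### D.3 Proof of Theorem 4

In model (3) we have $\sum_lx_l=yu$ and $\|u\|=1$. Also $\langle\Pi_{\mathcal C}u,u\rangle=\|\Pi_{\mathcal C}u\|^2$ for every cell $\mathcal C$.

*Part 1.* All $u^*_{j,r}$ equal $u$, so $yF=1$ by (13).

*The freezing condition.* Let $\operatorname{rk}(v)\in\mathbb R^q$ have coordinates $\operatorname{rk}(v)_a=\sum_{a'}\operatorname{sign}(v_a-v_{a'})$. Then
$$g(v)=\operatorname{sign}(\langle v,u\rangle)\,u+\frac{4A}{q(q-1)}\operatorname{rk}(v).$$
The walls have normals $\nu=(e_a-e_{a'})/\sqrt2$. The difference $\operatorname{rk}(v)_a-\operatorname{rk}(v)_{a'}$ is at most $2(q-1)$ in absolute value, and is at least $2$ when $v_a>v_{a'}$. Put $x=4\sqrt2\,\chi A/(q(q-1))$, so that $x\ge4$. Since $\chi\le1$ and $|\langle u,\nu\rangle|\le1$,
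$$\chi\gamma_\nu-|\langle u,\nu\rangle|\ge x-2\ge x/2,\qquad\chi\Gamma_\nu+|\langle u,\nu\rangle|\le x(q-1)+2<xq .$$
Thus (F) holds for $\tau\ge2q$.

*The projection.* The closure of a cell consists of the vectors that are nonincreasing along a fixed ordering of the coordinates. If coordinate $1$ is ranked below coordinate $2$, then $\langle u,v\rangle\le0$ on the cell, so $\Pi_{\mathcal C}u=0$.

Otherwise, let coordinate $1$ be $a$-th from the top and coordinate $2$ be $a'$-th from the bottom, so that $a+a'\le q$. Let $u^*$ equal $1/(\sqrt2a)$ on the top $a$ coordinates, $-1/(\sqrt2a')$ on the bottom $a'$ coordinates, and $0$ elsewhere. Then $u^*$ lies in the closed cell, and $\langle u-u^*,u^*\rangle=0$. For $v$ in the closed cell, $v_1$ is at most the mean of the top $a$ coordinates, and $v_2$ is at least the mean of the bottom $a'$. So $\langle u-u^*,v\rangle\le0$. These properties characterize the projection, and therefore
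$$\Pi_{\mathcal C}u=u^*,\qquad\|u^*\|^2=\frac12\Big(\frac1a+\frac1{a'}\Big).\tag{14}$$

*Part 2.* At a Gaussian initialization, the orderings of the filters are independent and uniform. By (14),
$$\mathbb E\rho=\frac1{q(q-1)}\sum_{a+a'\le q}\frac12\Big(\frac1a+\frac1{a'}\Big)=\frac1{q(q-1)}\sum_{a=1}^{q}\frac{q-a}a=\rho_q .$$
By (13), $yF=\rho+yB$. The term $B$ depends on the test point only through $z$, which is independent of $y$. Hence
$$\mathbb E_{X,y}\Psi(S\,yF)=\tfrac12\,\mathbb E_z\big[\Psi(S\rho+SB)+\Psi(S\rho-SB)\big]\ge\tfrac12-C_\kappa S\rho,$$
where $C_\kappa$ is the Lipschitz constant of $\Psi$, and we used $\Psi(x)+\Psi(-x)=1$. Taking expectations gives the lower bound. If $m\to\infty$, then $\rho\to\rho_q$ and $B\to0$, which gives the exact limit.

*Part 3.* By Lemma 3, every $u^*_{j,r}$ equals $\Pi_{\mathcal C}u$, where $\mathcal C$ is the cell of $u'$. Thus $yF=\rho'$ by (13). The cell contains the ray through $u'$, so $\rho'\ge\cos^2\phi$ when $\phi<90^\circ$. If $\phi>90^\circ$, then $u'_1<u'_2$, so $\rho'=0$.

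For $a\ge3$, the vectors $e_1-e_a$ and $e_a-e_2$ make an angle of $60^\circ$ with $u$. If $\phi<30^\circ$, then $u'$ has positive inner product with all of them and with $e_1-e_2$. So coordinate $1$ is the largest coordinate of $u'$ and coordinate $2$ is the smallest, and (14) gives $\rho'=1$. ∎
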